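\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\E}{E}
\newcommand{\T}{^{\mathsf T}}

\title{The exact threshold for convex selection of fixed effects\\ in high-dimensional linear mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed effects in a linear mixed model can be selected by a convex program that puts an $\ell_1$ penalty on the fixed effects and a ridge penalty on the random effects. Jakub\'ik gave sufficient conditions for its sign consistency when the numbers of both kinds of effects stay fixed.

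For Gaussian regressors we give matching necessary and sufficient conditions when all dimensions grow. The design of the random effects is arbitrary and may have more columns than rows. The best ridge weights turn out not to be those of the likelihood, which can need arbitrarily many times more observations. For independent regressors we find the threshold of the optimally tuned method in closed form. Above it, a rule that knows neither the variance components nor the sparsity recovers all signs. Below it, all values of the penalisation parameters fail simultaneously.
\end{abstract}

\section{Introduction}

Penalising the likelihood of a linear mixed model (LMM) leads to non-convex problems \cite{schell,rohart}. Jakub\'ik \cite{jak} proposed a convex alternative, LMMconvexLASSO. Following Zhao and Yu \cite{zhao}, he showed that under an irrepresentable condition it finds the signs of the fixed effects with probability $1-o(e^{-n^c})$, $c<1$. His argument keeps the number $p$ of regressors, the number $s$ of relevant regressors and the number $q$ of random effects fixed. It does not say how many observations are needed or how the ridge weights should be chosen.

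Several results allow $p\gg n$. For clustered data, Fan and Li \cite{fanli} give sufficient conditions for selection consistency when the covariance matrix is replaced by a proxy. Li, Cai and Li \cite{lcl} use the same profiled criterion as we do. They identify the trace of the weight matrix as an effective sample size, and obtain minimax estimation rates, up to constants, when this trace is much larger than $s\log p$. Ghosh and Thoresen \cite{ghosh} study screening.

Sharp thresholds are known for the unweighted LASSO. Wainwright \cite{wain} found the threshold $n=2s\log(p-s)$ for standard Gaussian regressors and i.i.d.\ errors. Chaabouni and Gamarnik \cite{cg} extended his analysis to independent errors of unequal variances, leaving open both the weighted LASSO and correlated regressors. We know of no sharp threshold for an LMM.

We determine this threshold for given weights and correlated Gaussian regressors (Theorem~\ref{th:1}), and then optimise over the weights. Let $V$ be the covariance matrix of the random part of the model. For standard Gaussian regressors and effects of size $a$, the answer is governed by
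\begin{equation}\label{eq:R}
R=\frac{t_*^2\,\tr\big[(V+st_*^2I)^{-1}\big]}{2\log p},\qquad
t_*=\frac{a}{1+\vartheta},\qquad \vartheta=\sqrt{\frac{\log s}{\log p}} .
\end{equation}
Under mild growth conditions, an explicit data-driven tuning is sign consistent if $R$ stays above one (Theorem~\ref{th:2}). If $R$ stays below one, no tuning is sign consistent, even one that may look at the true coefficients (Theorem~\ref{th:3}). The second statement also covers the non-convex methods of \cite{schell,rohart}.

Section~\ref{sec:vs} describes the model and the methods. Section~\ref{sec:sc} treats sign consistency for given weights, and Section~\ref{sec:w} treats their selection. In Section~\ref{sec:cmp} we compare the result with other methods. Section~\ref{sec:q} comments on the case $q>n$, and Section~\ref{sec:end} concludes.

\section{Variable selection}\label{sec:vs}

The model is
\[
Y=X\beta^0+Zu+\varepsilon,
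\]
where
\begin{description}
\item[$X$] is the $n\times p$ matrix of regressors, with columns $x_1,\dots,x_p$,
\item[$\beta^0$] is the vector of fixed effects, with exactly $s$ non-zero entries,
\item[$Z$] is any deterministic $n\times q$ matrix,
\item[$u,\varepsilon$] are independent, $u\sim\mathcal N(0,D)$ and $\varepsilon\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$.
\end{description}
The random part $\xi=Zu+\varepsilon$ has covariance matrix $V=ZDZ\T+\sigma^2I$.

The method of \cite{jak}, with a positive definite weight matrix $W$, is
\begin{equation}\label{eq:W}
(\hat\beta,\hat u)=\argmin_{\beta,u}\Big[\|Y-X\beta-Zu\|^2+\lambda\|\beta\|_1+\Lambda\,u\T Wu\Big].
\end{equation}
When $Z=[Z_1,\dots,Z_{q^*}]$ is divided according to $q^*$ variance components, a special case is
\begin{equation}\label{eq:multi}
(\hat\beta,\hat u)=\argmin_{\beta,u}\Big[\|Y-X\beta-Zu\|^2+\lambda\|\beta\|_1+\sum_{i=1}^{q^*}\Lambda_i\|u_i\|^2\Big].
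\end{equation}
Minimising \eqref{eq:W} over $u$ first gives
\begin{equation}\label{eq:A}
\hat\beta=\argmin_\beta\Big[(Y-X\beta)\T A(Y-X\beta)+\lambda\|\beta\|_1\Big]
\end{equation}
with $A=(I+Z(\Lambda W)^{-1}Z\T)^{-1}$, and $Y-X\hat\beta-Z\hat u=A(Y-X\hat\beta)$. We study \eqref{eq:A} for every non-zero positive semidefinite $A$. This includes the LASSO ($A=I$) and the method HDLMMnaive of \cite{jak} ($A=I-ZZ^+$).

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. The letters $c,C$ denote positive constants that may change from line to line. We use Gaussian concentration of Lipschitz functions and the usual bounds on Gaussian maxima \cite{versh}. We also use the inequality of Laurent and Massart \cite{lm}: for $B\succeq0$ and a standard Gaussian vector $\zeta$,
\begin{equation}\label{eq:LM}
\mathrm P\big(|\zeta\T B\zeta-\tr B|>2\|B\|_Fx+2\|B\|x^2\big)\le2e^{-x^2},\qquad x>0.
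\end{equation}

\section{Sign consistency}\label{sec:sc}

Limits are taken as $p\to\infty$, and every other quantity may depend on $p$.

\begin{definition}
A vector $\hat\beta$ has \emph{correct signs} if $\sign(\hat\beta)=\sign(\beta^0)$. A method is \emph{sign consistent} if its output has correct signs with probability tending to one.
\end{definition}

Let the first $s$ entries of $\beta^0$ be the non-zero ones, call this subvector $\beta^0(1)$, and let $z=\sign(\beta^0(1))$. Partition $X=[X_1,X_2]$ accordingly. Put $\bar A=A/\tr A$ and $t=\lambda/(2\tr A)$. The first lemma is the standard optimality criterion \cite{zhao,wain}.

\begin{lemma}\label{lem:kkt}
Let $X_1\T AX_1$ be invertible and put
\[
\tilde\beta=\beta^0(1)+(X_1\T\bar AX_1)^{-1}(X_1\T\bar A\xi-tz),\qquad r=\bar A(Y-X_1\tilde\beta).
\]
Problem \eqref{eq:A} has a minimiser with correct signs if and only if
\[
\min_{j\le s}z_j\tilde\beta_j>0\qquad\text{and}\qquad t-\|X_2\T r\|_\infty\ge0 .
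\]
If both inequalities are strict, $(\tilde\beta,0)$ is the only minimiser.
\end{lemma}

\begin{proof}
A vector $\beta$ is a minimiser exactly when $X\T\bar A(Y-X\beta)\in t\,\partial\|\beta\|_1$. For a vector with correct signs, the first $s$ conditions say that it equals $(\tilde\beta,0)$. The others say that $\|X_2\T r\|_\infty\le t$. All minimisers share the value of $A^{1/2}X\beta$. Under the strict inequalities they therefore vanish outside the first $s$ coordinates, and so coincide.
\end{proof}

The lemma already recovers the fixed-design theorem of \cite{jak}, by a standard calculation (compare \cite{jia}). There $W=I$, the quantities $p,q,\beta^0,D,\sigma,\Lambda$ are fixed, and $n^{-1}[X,Z]\T[X,Z]$ has a positive definite limit. After a block inversion, the irrepresentable condition reads $\|X_2\T AX_1(X_1\T AX_1)^{-1}z\|_\infty\le1-\eta$. Since $V\preceq CA^{-1}$, the variables $z_j\tilde\beta_j$ ($j\le s$) and $t\pm x_j\T r$ ($j>s$) are Gaussian with variances $O(1/n)$. Their means are at least $|\beta_j^0|-Ct$ and $\eta t$ respectively. Hence the failure probability is at most $2p\exp(-c\lambda^2/n)$ whenever $\lambda\le cn$.

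To obtain sharp statements in growing dimension, we assume from now on the following.

\medskip\noindent
\textbf{Condition (G).} The rows of $X$ are i.i.d.\ $\mathcal N(0,\Sigma)$ and independent of $\xi$, and $1\le s\le p/2$. For a constant $K$, the eigenvalues of $\Sigma$ lie in $[1/K,K]$ and $\|\Sigma_{11}^{-1}z\|_\infty\le K$.
\medskip

Put $b=\Sigma_{11}^{-1}z$ and $\mu=\Sigma_{21}b$, and define
\[
\tau^2=t^2z\T b,\qquad M=V+\tau^2I,\qquad
\nu^2=\frac{\tr(AMA)}{(\tr A)^2},\qquad
N=\min\Big\{\frac{\tr A}{\|A\|},\frac{\tr(AMA)}{\|AMA\|}\Big\}.
\]
The term $\tau^2I$ accounts for the signal that shrinkage leaves in the residual. For $\gamma\sim\mathcal N(0,\Sigma_{11}^{-1})$ and $\delta\sim\mathcal N(0,\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12})$, define the margin
\begin{equation}\label{eq:Delta}
\Delta=\frac1t\min\Big\{\E\min_{j\le s}z_j(\beta_j^0-tb_j+\nu\gamma_j),\ \ t-\E\|t\mu+\nu\delta\|_\infty\Big\}.
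\end{equation}
At $\nu=0$, positivity of the second entry is the irrepresentable condition $\|\mu\|_\infty<1$. For given $t$, the random effects and the weights enter $\Delta$ only through the scalar $\nu$.

\begin{theorem}\label{th:1}
Assume (G). Let $A$ and $\lambda>0$ be deterministic, with $s/N\to0$. Then $\|r\|/\nu\to1$ in probability, and the following hold.
\begin{enumerate}
\item[(a)] If $\liminf\Delta>0$, then for large $p$ problem \eqref{eq:A} has a unique minimiser, with correct signs, except with probability at most $C\exp(-c\min\{N,t^2/\nu^2\})$. This bound tends to zero, and $c,C$ depend only on $K$ and $\liminf\Delta$.
\item[(b)] If $\limsup\Delta<0$, the probability that some minimiser has correct signs tends to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a small $\eta>0$, let $p$ be large and let $1\le x\le\eta\sqrt N$. Call an event \emph{likely} if its probability is at least $1-Ce^{-cx^2}$. In Steps 1--3 the constants depend only on $K$.

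\emph{Step 1: the residual.} The matrix $G=X_1\Sigma_{11}^{-1/2}$ is standard Gaussian. Put
\begin{gather*}
w=\Sigma_{11}^{-1/2}z,\qquad g=Gw/\|w\|,\qquad y=\xi+\tau g\sim\mathcal N(0,M),\\
H=G\T\bar AG,\qquad v=G\T\bar Ay-tw,\qquad k=H^{-1}v .
\end{gather*}
Here $H$ is almost surely invertible, because the rank of $A$ is at least $N>s$. Since $\tau=t\|w\|$, substitution gives
\begin{equation}\label{eq:rep}
\tilde\beta=\beta^0(1)-tb+\Sigma_{11}^{-1/2}k,\qquad r=\bar Ay-\bar AGk .
\end{equation}
The matrix $\bar A$ has trace $1$ and norm at most $1/N$. The matrix $\bar AM\bar A$ has trace $\nu^2$ and norm at most $\nu^2/N$. Apply \eqref{eq:LM} with $\|B\|_F^2\le\|B\|\tr B$, using for $H$ a $1/4$-net of the unit sphere with at most $9^s$ points. As $s=o(N)$, it is likely that
\[
\|H-I\|\le\eta,\qquad \big|\|\bar Ay\|-\nu\big|\le\eta\nu,\qquad \|\bar A\xi\|\le2\nu .
\]

Let the subscript $\parallel$ denote the coordinate along $w/\|w\|$, and $\perp$ the projection on $w^\perp$. Then
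\[
v_\parallel=g\T\bar A\xi+\tau(g\T\bar Ag-1).
\]
We have $\tau\|\bar A\|_F\le\nu$ and $\tau\|\bar A\|\le\nu/\sqrt N$. Conditioning on $\xi$ in the first term and using \eqref{eq:LM} in the second, we find that $|v_\parallel|\le C\nu x$ is likely.

The restriction of $G$ to $w^\perp$ is independent of $y$, so $v_\perp/\|\bar Ay\|$ is standard Gaussian in $w^\perp$. Call its norm $\chi$. It is likely that $\chi\le\sqrt s+x$, and therefore that
\begin{equation}\label{eq:k}
\|k\|\le C\nu(\sqrt s+x),\qquad
\big|\|k_\perp\|-\nu\chi\big|\le\|k-v\|+\eta\nu\chi\le C\eta\nu(\sqrt s+x).
\end{equation}
On the same event $\|\bar AG\|^2\le\|\bar A\|\|H\|\le2/N$, so \eqref{eq:rep} gives
\begin{equation}\label{eq:r}
\big|\|r\|-\nu\big|\le C\eta\nu .
\end{equation}
Taking $x=\eta\sqrt N$, with $\eta$ arbitrary, proves that $\|r\|/\nu\to1$ in probability.

\emph{Step 2: the relevant variables.} Replace $G$ by $GO$, where $O$ is orthogonal and fixes $w$. This preserves the law of $(G,\xi)$, leaves $\chi$ unchanged, and replaces $k_\perp$ by $O\T k_\perp$. Hence $k_\perp=\|k_\perp\|U$, where $U$ is uniform on the unit sphere of $w^\perp$ and independent of $\chi$. (For $s=1$ the terms containing $U$ are absent.)

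Take an independent $\zeta_1\sim\mathcal N(0,1)$. Then $\gamma=\Sigma_{11}^{-1/2}(\zeta_1w/\|w\|+\chi U)$ has the law required in \eqref{eq:Delta}, and
\[
\tilde\beta-\big(\beta^0(1)-tb+\nu\gamma\big)
=(k_\parallel-\nu\zeta_1)\frac b{\|w\|}+(\|k_\perp\|-\nu\chi)\,\Sigma_{11}^{-1/2}U .
\]
By (G), $\|b\|_\infty/\|w\|\le C/\sqrt s$. Concentration on the sphere and a union bound make it likely that
\[
\|\Sigma_{11}^{-1/2}U\|_\infty\le C\min\big\{1,(\sqrt{\log p}+x)/\sqrt s\big\}.
\]
Together with \eqref{eq:k}, this makes it likely that the difference above has maximum norm at most $C\nu(x+\eta\sqrt{\log p})$.

\emph{Step 3: the irrelevant variables.} Write $X_2=X_1\Sigma_{11}^{-1}\Sigma_{12}+X_2'$, where $X_2'$ is independent of $(X_1,\xi)$. Since $X_1\T r=tz$, we have $X_2\T r=t\mu+\|r\|\delta$, where $\delta=(X_2')\T r/\|r\|$ has the law required in \eqref{eq:Delta}. Its covariance matrix has eigenvalues in $[1/K,K]$, so $c\sqrt{\log p}\le\E\|\delta\|_\infty\le C\sqrt{\log p}$.

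Now apply \eqref{eq:r}, Step 2 and Gaussian concentration. It is likely that $\min_jz_j\tilde\beta_j$ and $t-\|X_2\T r\|_\infty$ differ from the two entries in braces in \eqref{eq:Delta} by at most
\begin{equation}\label{eq:err}
C\nu\big(x+\eta\sqrt{\log p}\big).
\end{equation}

\emph{Step 4: conclusion.} By convexity and the symmetry of $\delta$,
\begin{equation}\label{eq:low}
\E\|t\mu+\nu\delta\|_\infty\ge\nu\E\|\delta\|_\infty\ge c\nu\sqrt{\log p}.
\end{equation}
Suppose first that $\nu\sqrt{\log p}/t$ is bounded. By \eqref{eq:low}, this is always so in case (a). Take $x=\eta\min\{\sqrt N,t/\nu\}\to\infty$. Then \eqref{eq:err} is at most $C\eta t$, and for small $\eta$ Lemma~\ref{lem:kkt} gives (a) and (b).

By passing to subsequences, it remains to prove (b) when $\nu\sqrt{\log p}/t\to\infty$. Take $x=\eta\min\{\sqrt N,\sqrt{\log p}\}$. For small $\eta$, \eqref{eq:err} and \eqref{eq:low} make $\|X_2\T r\|_\infty>t$ likely.
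\end{proof}

\section{Selection of weights}\label{sec:w}

\subsection{Known variance components}

Both entries in \eqref{eq:Delta} are even and concave in $\nu$, hence non-increasing for $\nu\ge0$. For given $t$, the best weights are therefore those that minimise $\nu$.

\begin{corollary}\label{cor}
Assume (G) and let $t$ be given. Then $\nu^2\ge1/\tr M^{-1}$, with equality exactly when $A$ is proportional to $M^{-1}$. If $D$ is invertible, method \eqref{eq:W} attains equality with
\[
W=D^{-1},\qquad \Lambda=\sigma^2+t^2z\T\Sigma_{11}^{-1}z .
\]
For $A\propto M^{-1}$, the condition $\liminf\Delta>0$ alone implies sign consistency, with failure probability at most $C\exp(-ct^2\tr M^{-1})$.
\end{corollary}

\begin{proof}
The Cauchy--Schwarz inequality gives $\tr A\le\|M^{1/2}A\|_F\|M^{-1/2}\|_F$, with the stated case of equality. The displayed weights give $A=(\sigma^2+\tau^2)M^{-1}$. If $A\propto M^{-1}$, then
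\[
N=\frac{\tr M^{-1}}{\|M^{-1}\|}\ge\frac{\tau^2}{\nu^2}\ge\frac{s\,t^2}{K\nu^2}.
\]
By \eqref{eq:low}, $\Delta>0$ forces $t^2/\nu^2\ge c\log p$. So $s/N\to0$, and Theorem~\ref{th:1}(a) applies.
\end{proof}

This confirms the shape $W=D^{-1}$ suggested in \cite{jak}. The scale differs from the likelihood value $\Lambda=\sigma^2$, which is also the minimiser of the estimation bound in \cite[Remark~3.2]{lcl}. Section~\ref{sec:cmp} shows that the difference matters.

\subsection{Unknown variance components}

In the rest of the paper (G) holds with $\Sigma=I$, and $R,t_*,\vartheta$ are given by \eqref{eq:R}.

We shall twice use the following fact. Let $Q$ be positive definite, let $\mathcal C$ be a non-empty closed convex set, and let $\rho(y)$ maximise $y\T\rho-\frac12\rho\T Q\rho$ over $\mathcal C$. Adding the inequalities that express the optimality of $\rho(y)$ and $\rho(y')$ gives
\begin{equation}\label{eq:mono}
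(y-y')\T\big(\rho(y)-\rho(y')\big)\ge0 .
\end{equation}

Our rule compares $\lambda$ with the norm of the residual, an idea taken from the square-root and scaled LASSO \cite{bcw,sun}. The next lemma shows that this comparison prevents false selections however badly the weights are chosen.

\begin{lemma}\label{lem:safe}
Let $A$ be positive definite and $\lambda,\kappa>0$, all deterministic. With probability at least $1-pe^{-\kappa^2/2}$, every minimiser of \eqref{eq:A} that satisfies $2\kappa\|A(Y-X\hat\beta)\|\le\lambda$ has each coordinate $\hat\beta_j$ in the closed interval between $0$ and $\beta_j^0$.
\end{lemma}

\begin{proof}
Fix $j$ and define $\rho(\cdot)$ with $Q=A^{-1}$ and
\[
\mathcal C=\big\{\rho:\ \|\rho\|\le\lambda/(2\kappa),\ \ |x_l\T\rho|\le\lambda/2\text{ for all }l\ne j\big\}.
\]
The vector $\rho_j=\rho(Y-\beta_j^0x_j)$ is independent of $x_j$. Hence $\mathrm P(|x_j\T\rho_j|\ge\lambda/2)\le e^{-\kappa^2/2}$.

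Let $\hat\beta$ be a minimiser as in the statement and let $\hat r=A(Y-X\hat\beta)$. The optimality conditions give $\hat r\in\mathcal C$ and $\hat\beta_lx_l\T\hat r=\lambda|\hat\beta_l|/2$ for all $l$. For $\rho\in\mathcal C$ it follows that
\[
(Y-\hat\beta_jx_j-Q\hat r)\T(\rho-\hat r)=\sum_{l\ne j}\hat\beta_lx_l\T(\rho-\hat r)\le0 .
\]
Thus $\hat r=\rho(Y-\hat\beta_jx_j)$, and \eqref{eq:mono} gives $(\beta^0_j-\hat\beta_j)\,x_j\T(\hat r-\rho_j)\ge0$. If $\hat\beta_j>\max\{0,\beta_j^0\}$, then $x_j\T\rho_j\ge x_j\T\hat r=\lambda/2$. If $\hat\beta_j<\min\{0,\beta_j^0\}$, then likewise $x_j\T\rho_j\le-\lambda/2$. A union bound over $j$ finishes the proof.
\end{proof}

\noindent\textbf{The tuning rule.} Choose a level $\alpha\in(0,1)$ and put
\[
\ell=\lceil\log p\rceil,\qquad
\Gamma=\{e^{j/\ell}:\ j\in\mathbb Z,\ |j|\le\ell^3\}^{q^*+1},\qquad
\kappa=\sqrt{2\log(p|\Gamma|/\alpha)} .
\]
\begin{enumerate}
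\item Solve \eqref{eq:multi} for every $(\lambda,\Lambda_1,\dots,\Lambda_{q^*})\in\Gamma$.
\item Keep the fits that satisfy $2\kappa\|Y-X\hat\beta-Z\hat u\|\le\lambda$.
\item Return a kept $\hat\beta$ with the most non-zero entries, or $0$ if none is kept.
\end{enumerate}
The rule uses only $Y,X,Z$ and $\alpha$. For fixed $q^*$ it solves polylogarithmically many convex problems.

\begin{theorem}\label{th:2}
\begin{enumerate}
\item[(a)] For all $n,p,\beta^0$ and $V$, with probability at least $1-\alpha$ every variable selected by the rule is relevant and receives its true sign.
\item[(b)] Let $V=\sigma^2I+\sum_{i\le q^*}\theta_iZ_iZ_i\T$ with $\theta_i\ge0$. Suppose that $\alpha\to0$, that $q^*\log\log p+\log(1/\alpha)=o(\log p)$, and that $n,\|Z\|,\theta_i,\sigma^{\pm1},a^{\pm1}$ are bounded by a fixed power of $p$. If $\min_{j\le s}|\beta_j^0|\ge a$ and $\liminf R>1$, the rule is sign consistent.
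\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:safe} with a union bound over $\Gamma$. In view of (a), for (b) it suffices to find one deterministic grid point whose fit has correct signs and is kept, with probability tending to one.

Fix $\eta\in(0,1)$ such that $(1-\eta)^2R\ge(1+\eta)^2$ for large $p$. Put $t_0=(1-\eta)t_*$, $M_0=V+st_0^2I$ and $m_0=\sigma^2+st_0^2$. Then
\[
t_0^2\tr M_0^{-1}\ge(1+\eta)^2\,2\log p .
\]
Round $\min\{m_0/\theta_i,e^{\ell^2}\}$ down to a grid value $\Lambda_i$. This is possible because $m_0/\theta_i\ge p^{-C}$. Rounding costs a factor of at most $e^{1/\ell}$. Truncation changes $A^{-1}=I+\sum_iZ_iZ_i\T/\Lambda_i\succeq I$ by at most $q^*\|Z\|^2e^{-\ell^2}=o(1)$ in norm. Therefore
\[
(1-o(1))M_0\preceq m_0A^{-1}\preceq(1+o(1))M_0 .
\]
Next round $2t_0\tr A\in[p^{-C},p^C]$ to a grid value $\lambda$, so that $t=(1+o(1))t_0$. Then $AMA$ lies between $(1\pm o(1))m_0A$ in the semidefinite order. It follows that
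\[
\nu^2=\frac{1+o(1)}{\tr M_0^{-1}},\qquad
N\ge(1-o(1))\,st_0^2\tr M_0^{-1}\ge s\log p,\qquad
\nu\sqrt{2\log p}\le\frac{1+o(1)}{1+\eta}\,t .
\]
For large $p$, the first entry in \eqref{eq:Delta} is at least
\[
a-t-\nu\sqrt{2\log s}\ge(1+\vartheta)(t_*-t),
\]
and the second is at least $t-\nu\sqrt{2\log(2p)}$. Hence $\liminf\Delta\ge\eta/(1+\eta)$, and Theorem~\ref{th:1}(a) gives correct signs.

This fit is kept if $\kappa\|r\|\le t$. That holds with probability tending to one, since $\kappa=(1+o(1))\sqrt{2\log p}$ and $\|r\|/\nu\to1$ in probability.
\end{proof}

\subsection{Weights chosen from the data}

Theorem~\ref{th:1}(b) concerns deterministic weights with $s/N\to0$. We now remove both restrictions. The tool is a covering bound that depends on the number of tuning parameters but not on their range. Counting sign patterns for such purposes is classical in learning theory; see \cite{balcan} for a use in tuning penalised regression.

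\begin{lemma}\label{lem:net}
Let $f=(f_1,\dots,f_m)/f_0$, where the $f_i$ are polynomials of degree at most $d_1\ge1$ in $d_0\ge1$ real variables. Consider any parameter set on which $f_0\neq0$, and let $0<\varrho<1$. The set of directions $f/\|f\|$ of the non-zero values of $f$ contains a $\varrho$-net with at most $(Cd_1m/\varrho)^{Cd_0}$ points, where $C$ is absolute.
\end{lemma}

\begin{proof}
Multiplying by $f_0^2$, we may take $f_0=1$ and degrees at most $2d_1$. By the theorem of Warren and Pollack--Roy \cite[Section~6.2]{mat}, any $P$ such polynomials realise at most $(CPd_1)^{d_0}$ sign vectors in $\{-,0,+\}^P$. Apply this to the polynomials $Jf_i-lf_j$, where $i,j\le m$, $J=\lceil2\sqrt m/\varrho\rceil$, and $l$ is an integer with $|l|\le J$.

Two parameter points with the same sign vector share an index $j$ maximising $|f_j|$. Their vectors $f/|f_j|$ have norm at least one and differ by at most $1/J$ in each coordinate. So their directions differ by at most $2\sqrt m/J\le\varrho$. Take one point for each sign vector.
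\end{proof}

\begin{theorem}\label{th:3}
Let $\mathcal L$ be a deterministic linear space of symmetric $n\times n$ matrices, of dimension $d\ge1$. Suppose that $h=d\log(2n)$ satisfies $h=o(s\log p)$ and $h\le p^{o(1)}$. If $\max_j|\beta^0_j|\le a$ and $\limsup R<1$, then with probability tending to one the following holds. For every positive definite $Q\in\mathcal L$ and every $\lambda>0$, no minimiser of \eqref{eq:A} with $A=Q^{-1}$ has correct signs.
\end{theorem}

No further condition is imposed on $V$ or on the eigenvalues of $Q$. For method \eqref{eq:multi}, take $\mathcal L=\operatorname{span}\{I,Z_1Z_1\T,\dots,Z_{q^*}Z_{q^*}\T\}$. Under the growth conditions of Theorem~\ref{th:2}(b), the conditions on $h$ hold as soon as $q^*=o(s)$. For effects of size $a$, the two theorems then show that $R=1$ is the exact threshold.

\begin{proof}
Fix $\eta>0$ with $\sqrt R\le1-6\eta$ for large $p$. Constants may depend on $\eta$, and ``w.h.p.'' means with probability tending to one.

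Suppose that $(Q,\lambda)$ gives a minimiser $\hat\beta$ with correct signs, and write $\hat r=Q^{-1}(Y-X\hat\beta)$. Then
\begin{equation}\label{eq:kkt}
X_1\T\hat r=\lambda z/2,\qquad \|X_2\T\hat r\|_\infty\le\lambda/2 .
\end{equation}
If $s>n$, then almost surely $z$ is not in the row space of $X_1$. So we may assume $s\le n$.

Let the columns of the $s\times(s-1)$ matrix $O$ be an orthonormal basis of $z^\perp$. Then $g=X_1z/\sqrt s$ and $F=X_1O$ are independent and standard Gaussian. Write
\begin{equation}\label{eq:dec}
\hat\beta(1)=\beta^0(1)-\varphi z/\sqrt s+Ok,\qquad\varphi\in\mathbb R,\quad k\in\mathbb R^{s-1}.
\end{equation}
By \eqref{eq:kkt}, $F\T\hat r=0$ and $g\T\hat r=\lambda\sqrt s/2>0$. The first of these equations gives
\begin{equation}\label{eq:par}
k=L_Q(\xi+\varphi g),\qquad \hat r=B_Q(\xi+\varphi g),
\end{equation}
where $L_Q=(F\T Q^{-1}F)^{-1}F\T Q^{-1}$ and $B_Q=Q^{-1}(I-FL_Q)$.

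We now regard \eqref{eq:par} as defining functions of $(Q,\varphi)$, and prove bounds that are uniform in these parameters. By Cramer's rule, these functions and the others used below are rational, of degree at most $(2n)^C$, in at most $d+2$ variables. By Lemma~\ref{lem:net}, their sets of directions have $(\eta/n)$-nets with at most $e^{Ch}$ points.

\emph{Step 1: the residual must be aligned with $g$.} Condition on $(X_1,\xi)$. For a fixed unit vector $v$ and large $p$,
\[
\mathrm P\big(\|X_2\T v\|_\infty\le(1-\eta)\sqrt{2\log p}\big)\le\exp(-p^\eta),
\]
because $X_2\T v$ has at least $p/2$ independent standard Gaussian entries. Take a union bound over a net of the directions of $\hat r$, using $h\le p^{o(1)}$. Also, $\max_j\|x_j\|\le\sqrt n+2\sqrt{\log p}$ w.h.p. So w.h.p.\ $\|X_2\T\hat r\|_\infty\ge(1-3\eta)\sqrt{2\log p}\,\|\hat r\|$ for all $(Q,\varphi)$. On this event, \eqref{eq:kkt} implies
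\begin{equation}\label{eq:align}
g\T\hat r\ge(1-3\eta)\sqrt{2s\log p}\,\|\hat r\|>0 .
\end{equation}

\emph{Step 2: alignment requires strong shrinkage.} In this proof put
\[
\tau=(1+\eta)\sqrt s\,t_*,\quad M=V+\tau^2I,\quad y=\xi+\tau g,\quad g_0=\tau M^{-1}y,\quad g_1=g-g_0 .
\]
The Gaussian vector $g_1$ is independent of $(y,F)$. The covariance matrices of $g_0$ and $g_1$ are $\tau^2M^{-1}$ and $I-\tau^2M^{-1}$, both at most $I$. By \eqref{eq:R},
\begin{equation}\label{eq:trM}
\tr M^{-1}\le2R\log p/t_*^2 .
\end{equation}
Hence $\|g_0\|\le(1-5\eta)\sqrt{2s\log p}$ w.h.p.

Let $\varphi\le\tau$ and $\hat r\ne0$. For any vector $y'$, the maximiser of $y'{}\T\rho-\frac12\rho\T Q\rho$ subject to $F\T\rho=0$ is $B_Qy'$. So if $\rho(\cdot)$ is defined with $\mathcal C=\{\rho:F\T\rho=0,\ \|\rho\|\le\|\hat r\|\}$, then
\[
\hat r=\rho\big(y-(\tau-\varphi)g_0-(\tau-\varphi)g_1\big).
\]
Put $r_0=\rho(y-(\tau-\varphi)g_0)$. Then $\|r_0\|\le\|\hat r\|$ and $g_1\T\hat r\le g_1\T r_0$. The latter follows from \eqref{eq:mono} if $\varphi<\tau$, and is trivial if $\varphi=\tau$.

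The norm constraint is strictly feasible, so it has a Lagrange multiplier $m\ge0$, and
\[
r_0=B_{Q+mI}\big(y-(\tau-\varphi)g_0\big).
\]
As $(Q,\varphi,m)$ varies, the directions of the right-hand side form a set determined by $(y,F)$, hence independent of $g_1$. Passing to a net, the supremum of $|g_1\T v|$ over this set has expectation at most $C\sqrt h+(\eta/n)\sqrt n=o(\sqrt{s\log p})$. Consequently, w.h.p., for all $Q$ and all $\varphi\le\tau$,
\[
g\T\hat r\le\|g_0\|\|\hat r\|+g_1\T r_0\le(1-4\eta)\sqrt{2s\log p}\,\|\hat r\| .
\]
This contradicts \eqref{eq:align}. So w.h.p.\ correct signs require $\varphi>\tau$.

\emph{Step 3: strong shrinkage destroys a sign.} Let $\varphi>\tau$. If $\vartheta\le\eta$, then $\tau\ge a\sqrt s$. Summing \eqref{eq:dec} against $z$ gives $\sum_{j\le s}z_j\hat\beta_j\le sa-\varphi\sqrt s<0$, a contradiction.

So let $\vartheta>\eta$. Then $s\ge p^{\eta^2}$ and $h\le s^{o(1)}$. By \eqref{eq:dec}, $z_j\hat\beta_j<\vartheta t_*+z_j(Ok)_j$. It therefore suffices to show that w.h.p., for all $Q$ and all $\varphi>\tau$,
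\begin{equation}\label{eq:goal}
\min_{j\le s}z_j(Ok)_j\le-\vartheta t_* .
\end{equation}

We first bound the length of $k$. Write $k=T\zeta$, where $T=L_Q[V^{1/2},\varphi I]$ and $\zeta=(V^{-1/2}\xi,g)$ is standard Gaussian in $\mathbb R^{2n}$, independent of $F$. Since $\varphi>\tau$ and $L_QF=I$,
\[
TT\T\succeq L_QML_Q\T\succeq\|M^{-1/2}F\|^{-2}I .
\]
Thus $\|k\|\ge\|\Pi\zeta\|/\|M^{-1/2}F\|$, where $\Pi=T\T(TT\T)^{-1}T$ is an orthogonal projection of rank $s-1$.

Given $F$, the matrix $\Pi$ is a rational function of $(Q,\varphi)$ with constant Frobenius norm $\sqrt{s-1}$. Its values therefore have an $(\eta\sqrt s/n)$-net in that norm with at most $e^{Ch}$ points. At each net point, $\|\Pi\zeta\|\ge(1-\eta)\sqrt s$ except with probability $e^{-cs}$. Also $\|\zeta\|\le n$ w.h.p. So w.h.p.\ $\|\Pi\zeta\|\ge(1-2\eta)\sqrt s$ uniformly.

The Chevet--Gordon inequality \cite{gordon} states that $\E\|M^{-1/2}F\|\le\|M^{-1/2}\|_F+\|M^{-1/2}\|\sqrt s$. Using \eqref{eq:trM}, the bound $\|M^{-1/2}\|\le1/\tau$ and Gaussian concentration, we get $\|M^{-1/2}F\|\le(1-5\eta)\sqrt{2\log p}/t_*$ w.h.p. Hence, uniformly,
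\begin{equation}\label{eq:len}
\|k\|\ge\frac{1-2\eta}{1-5\eta}\cdot\frac{t_*\sqrt s}{\sqrt{2\log p}} .
\end{equation}

We next control the direction of $k$. For an orthogonal $\Omega$, replacing $F$ by $F\Omega\T$ replaces $k$ by $\Omega k$ for all $(Q,\varphi)$ at once. The set $\mathcal K$ of directions of $k$ therefore has the same law as $\Omega\mathcal K$, where $\Omega$ is independent and uniformly distributed on the orthogonal group.

For a fixed unit vector $v$, the vector $(z_j(O\Omega v)_j)_{j\le s}$ is distributed as $(\omega-\bar\omega\mathbf 1)/\|\omega-\bar\omega\mathbf 1\|$. Here $\omega\sim\mathcal N(0,I_s)$ and $\bar\omega$ is the mean of its entries. For large $s$, except with probability $2\exp(-s^\eta)$,
\[
\min_j\omega_j\le-(1-\eta)\sqrt{2\log s},\qquad|\bar\omega|\le1,\qquad\|\omega\|\le(1+\eta)\sqrt s .
\]
Take a union bound over a net of $\mathcal K$, whose precision is $\eta/n\le1/\sqrt s$. We obtain w.h.p., uniformly,
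\[
\min_jz_j(Ok)_j\le-(1-3\eta)\sqrt{2\log s/s}\;\|k\| .
\]
Since $(1-3\eta)(1-2\eta)\ge1-5\eta$, this and \eqref{eq:len} give \eqref{eq:goal}.
\end{proof}

\section{Comparison with other methods}\label{sec:cmp}

\subsection{Methods that estimate the variance components}

For fixed variance parameters, the criteria of LMMLASSO \cite{schell} and LASSOP \cite{rohart} are convex in the remaining variables. So when all fixed effects are penalised equally, every local minimiser solves \eqref{eq:A} with $A^{-1}$ equal to the fitted covariance matrix. The same is true of LMM-LASSO \cite{rak}, and of \eqref{eq:multi} tuned by cross-validation or by the correlation-based weights of \cite{jak}. In each case $A^{-1}$ lies in a fixed linear space. Under the conditions of Theorem~\ref{th:3}, none of these methods improves on the threshold attained in Theorem~\ref{th:2}.

\subsection{Standard fixed weights}

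The three usual choices of $A$ can all lose an arbitrarily large factor in the same model.

\begin{proposition}
Fix an integer $m>81$. Let $\log s=o(\log p)$, and let all non-zero effects have size $a=s^{-1/2}$. Let $D=I$ and $\sigma=1/m$. Choose $Z$ so that $V$ has eigenvalues $m^{-2},1,m$ with multiplicities $n/m,\ n/2,\ n/2-n/m$. Suppose that
\[
9s\log p\le n\le\frac m9\,s\log p .
\]
Then the tuning rule, with $q^*=1$ and $\alpha=1/\log p$, is sign consistent. For the LASSO, for HDLMMnaive and for the true likelihood weights $A\propto V^{-1}$, the probability of correct signs tends to zero for every deterministic sequence $\lambda>0$.
\end{proposition}

\begin{proof}
The eigenvalue $1$ alone gives $R\ge(1-o(1))n/(8s\log p)$, so Theorem~\ref{th:2} applies.

For the three other methods $N\ge n/m$, because every eigenvalue of $V$ has at least that multiplicity. Moreover,
\[
\frac{(\tr A)^2}{\tr(A(V+I)A)}\le\frac{4n}m .
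\]
For $A=I$ this follows from $\tr V\ge mn/4$. For $A=I-ZZ^+$ it follows because $A$ is a projection of rank $n/m$. For $A=V^{-1}$ it follows from $\tr V^{-1}\le2nm$ and $\tr V^{-2}\ge nm^3$.

The ratio $t^2/\nu^2$ increases with $t$. So for $t\le2a$ it is at most $16n/(ms)\le\frac{16}9\log p$, and $\Delta\le1-\sqrt{9/8}+o(1)$. For $t>2a$ we have $\Delta\le a/t-1\le-1/2$. Theorem~\ref{th:1}(b) applies.
\end{proof}

\subsection{Arbitrary methods}

For weak signals, no procedure of any kind has a lower threshold. The proof is the usual exchange of one relevant and one irrelevant variable. Related lower bounds for independent errors are in \cite{but,nt}.

\begin{proposition}\label{prop:it}
Let $sa^2=o(\sigma^2)$ and $0<\liminf R\le\limsup R<1$. Let $\beta^0=a\mathbf 1_S$, where $S$ is a uniformly random set of size $s$. Every estimator, even one that knows $V$, $a$ and $s$, finds $S$ with probability tending to zero.
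\end{proposition}

\begin{proof}
The probability of success is maximised by the set $S'$ of size $s$ that minimises $\|V^{-1/2}(Y-aX\mathbf 1_{S'})\|^2$. We show that $S$ is not this minimiser.

Put $n_0=\tr V^{-1}$. Since $V\succeq\sigma^2I$, the assumptions give $t_*^2n_0=(1+o(1))2R\log p$ and $\|V^{-1}\|\log p=o(n_0)$. Let $v=V^{-1}\xi/\|V^{-1}\xi\|$. Choose $i\in S$ minimising $x_i\T v$ and $j\notin S$ maximising $x_j\T v$, and put $f=x_j-x_i$. Then $f\T v=(1+\vartheta+o_{\mathrm P}(1))\sqrt{2\log p}$.

Given $\xi$, the part of $f$ orthogonal to $v$ is $\mathcal N(0,2(I-vv\T))$. By \eqref{eq:LM}, $\|V^{-1/2}f\|^2=(2+o_{\mathrm P}(1))n_0$ and $\|V^{-1}\xi\|^2=(1+o_{\mathrm P}(1))n_0$. Exchanging $i$ for $j$ thus changes the criterion by
\[
a^2\|V^{-1/2}f\|^2-2af\T V^{-1}\xi=2a^2n_0\big(1-R^{-1/2}+o_{\mathrm P}(1)\big).
\]
This is negative with probability tending to one.
\end{proof}

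\section{High-dimensional matrix $Z$ ($q>n$)}\label{sec:q}

None of Theorems \ref{th:1}--\ref{th:3} assumes $q<n$ or a grouped structure of $Z$. For $q>n$, it was proposed in \cite{jak}, on the evidence of simulations, to replace $Z$ by its leading principal components. In the setting of Section~\ref{sec:w} this step is unnecessary, because Theorem~\ref{th:2} applies to the full matrix. Nor can it lower the threshold, because a reduction that depends only on $Z$ merely changes the space $\mathcal L$ in Theorem~\ref{th:3}.

For example, let $D=\theta I$ and let $\psi_1,\dots,\psi_n$ be the eigenvalues of $ZZ\T$. The threshold $R=1$ reads
\[
\sum_{i=1}^n\frac{t_*^2}{\sigma^2+\theta\psi_i+st_*^2}=2\log p .
\]
Every direction contributes to the sum. This remains so when $Z$ has rank $n$, in which case HDLMMnaive discards all of the data.

\section{Conclusion}\label{sec:end}

In Section~\ref{sec:sc}, the sufficient condition of \cite{jak} was replaced by a two-sided criterion that holds when $p$, $s$ and $q$ all grow. In Section~\ref{sec:w} we found the optimal weights, which add the variance left by shrinkage to the error variance. The resulting threshold $R=1$ is attained without knowledge of the variance components, and no data-dependent tuning of the penalisation parameters improves it. By Proposition~\ref{prop:it}, for weak signals it is also the threshold among all estimators.

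The sharp results require Gaussian regressors whose law does not depend on $Z$, and Theorems~\ref{th:2} and~\ref{th:3} also require $\Sigma=I$. We have not treated non-Gaussian regressors, or models in which $Z$ is built from the columns of $X$.

\begin{thebibliography}{99}
\bibitem{balcan} Balcan, M.-F., Khodak, M., Sharma, D., Talwalkar, A.: Provably tuning the ElasticNet across instances. Adv. Neural Inf. Process. Syst. 35 (2022)
\bibitem{bcw} Belloni, A., Chernozhukov, V., Wang, L.: Square-root lasso: pivotal recovery of sparse signals via conic programming. Biometrika 98, 791--806 (2011)
\bibitem{but} Butucea, C., Ndaoud, M., Stepanova, N.A., Tsybakov, A.B.: Variable selection with Hamming loss. Ann. Statist. 46, 1837--1875 (2018)
\bibitem{cg} Chaabouni, Y., Gamarnik, D.: Price of quality: sufficient conditions for sparse recovery using mixed-quality data. arXiv:2605.10713 (2026)
\bibitem{fanli} Fan, Y., Li, R.: Variable selection in linear mixed effects models. Ann. Statist. 40, 2043--2068 (2012)
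\bibitem{ghosh} Ghosh, A., Thoresen, M.: Robust and scalable sure screening of fixed effects in ultrahigh-dimensional linear mixed models. arXiv:2606.27789 (2026)
\bibitem{gordon} Gordon, Y.: Some inequalities for Gaussian processes and applications. Israel J. Math. 50, 265--289 (1985)
\bibitem{jak} Jakub\'ik, J.: Convex method for selection of fixed effects in high-dimensional linear mixed models. arXiv preprint (2018)
\bibitem{jia} Jia, J., Rohe, K.: Preconditioning to comply with the irrepresentable condition. arXiv:1208.5584 (2012)
\bibitem{lm} Laurent, B., Massart, P.: Adaptive estimation of a quadratic functional by model selection. Ann. Statist. 28, 1302--1338 (2000)
\bibitem{lcl} Li, S., Cai, T.T., Li, H.: Inference for high-dimensional linear mixed-effects models: a quasi-likelihood approach. J. Amer. Statist. Assoc. 117, 1835--1846 (2022)
\bibitem{mat} Matou\v sek, J.: Lectures on Discrete Geometry. Springer (2002)
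\bibitem{nt} Ndaoud, M., Tsybakov, A.B.: Optimal variable selection and adaptive noisy compressed sensing. IEEE Trans. Inform. Theory 66, 2517--2532 (2020)
\bibitem{rak} Rakitsch, B., Lippert, C., Stegle, O., Borgwardt, K.: A Lasso multi-marker mixed model for association mapping with population structure correction. Bioinformatics 29, 206--214 (2013)
\bibitem{rohart} Rohart, F., San Cristobal, M., Laurent, B.: Selection of fixed effects in high dimensional linear mixed models using a multicycle ECM algorithm. Comput. Statist. Data Anal. 80, 209--222 (2014)
\bibitem{schell} Schelldorfer, J., B\"uhlmann, P., van de Geer, S.: Estimation for high-dimensional linear mixed-effects models using $\ell_1$-penalization. Scand. J. Statist. 38, 197--214 (2011)
\bibitem{sun} Sun, T., Zhang, C.-H.: Scaled sparse linear regression. Biometrika 99, 879--898 (2012)
\bibitem{versh} Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
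\bibitem{wain} Wainwright, M.J.: Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans. Inform. Theory 55, 2183--2202 (2009)
\bibitem{zhao} Zhao, P., Yu, B.: On model selection consistency of Lasso. J. Mach. Learn. Res. 7, 2541--2563 (2006)
\end{thebibliography}

\end{document}
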